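# Asymptotics of empirical CVaR from a binomial variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trindade, Uryasev, Shapiro and Zrazhevsky (2007) described the asymptotics of the empirical Conditional Value-at-Risk (CVaR) of an iid sample with finite second moment: it is consistent, its bias is nonpositive, and it is asymptotically normal exactly when the underlying quantile is unique. We give a short, self-contained proof of their whole theorem. The remainder in their expansion is bounded by an integral, whose mean is controlled by the variance of a binomial proportion. No sample quantiles or empirical process theory are needed, and atoms and non-unique quantiles are covered by the same estimate. The remainder is shown to be $o(n^{-1/2})$ in mean under a first moment alone. We also prove directly their consistency theorem for CVaR-constrained regression, assuming iid data, a unique population solution, and finite expected loss near that solution.

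*JEL classification:* C13; C14; C61

*Keywords:* Risk measure; Conditional value-at-risk; Central limit theorem; Constrained regression

## 1. Introduction

A limit on tail risk is enforced in practice through an estimate, so its reliability depends on the sampling error of that estimate. For Conditional Value-at-Risk (CVaR), the usual estimate comes from substituting a sample into the minimization formula of Rockafellar and Uryasev (2000, 2002) and Pflug (2000). The minimizer in that formula is a sample quantile, which may converge slowly or not at all. The minimum value is much better behaved.

Trindade et al. (2007, Theorem 2) make this precise for every distribution with finite second moment. Their limit laws go back to Nagaraja (1982), and the corresponding dichotomy for trimmed means to Stigler (1973). Their proof takes its main step from a general theorem of Shapiro (1991) on stochastic programs, which rests on a functional central limit theorem and an infinite-dimensional delta method. Zwingmann and Holzmann (2016) treat the normal case through an argmax theorem.

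The simplest earlier proofs known to us are those of Wei and Zitikis (2023) and Gribkova et al. (2025). Both convert integrated quantiles into integrated distribution functions. They then bound the remainder by the error of the sample quantile times an error of the empirical distribution function, and estimate the two factors separately. The former assume continuity of the distribution function at the quantile, while the latter use the Kolmogorov–Smirnov theorem. In both, the central limit theorem needs the sample quantile to be consistent, and so covers only a unique quantile.

This paper shows that the minimizer need not be located at all. We keep the remainder as an integral and take its expectation. At each point the integrand is the positive part of a shifted binomial proportion with negative mean, and the Cauchy–Schwarz inequality gives a bound to which dominated convergence applies. The expansion follows in a few lines, whether or not the quantile is unique. Non-normality in the non-unique case then reduces to a comparison of two variances.

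The ingredients have precedents. When the quantile is unique, our integral is the remainder of Wei and Zitikis (2023) and Gribkova et al. (2025). Related integral remainders appear in Boos (1979) and Bartl and Eckstein (2024). The bound on the mean of a positive part is that of Scarf (1958), and integrating pointwise binomial bounds is familiar from the study of Wasserstein distances (Bobkov and Ledoux, 2019). Our contribution is to combine these into one estimate that yields the full expansion.

Section 2 states the result on CVaR. Section 3 applies it to the other theorem of Trindade et al. (2007), on regression with a CVaR constraint. The proofs are in the appendices.

## 2. Risk measures: estimating CVaR

Fix $\alpha\in(0,1)$, and let $Z$ be an integrable random variable with cumulative distribution function (cdf) $F$. Its left and right $\alpha$-quantiles are

$$
q:=\mathrm{VaR}_\alpha(Z)=\inf\{t:F(t)\ge\alpha\},\qquad r:=\sup\{t:F(t)\le\alpha\}.
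$$

Thus $q\le r$, with $F<\alpha$ on $(-\infty,q)$, $F=\alpha$ on $[q,r)$, and $F>\alpha$ on $(r,\infty)$.

Let $Z_1,Z_2,\ldots$ be independent identically distributed (iid) copies of $Z$, and let $\hat F_n$ be the empirical cdf of the first $n$. Writing $[a]^+=\max\{a,0\}$, put

$$
h_\alpha(z,t):=t+\frac{[z-t]^+}{1-\alpha},\qquad
H(t):=\mathbb E[h_\alpha(Z,t)],\qquad
H_n(t):=\frac1n\sum_{i=1}^n h_\alpha(Z_i,t).
$$

CVaR and its estimator are

$$
\theta^*:=\mathrm{CVaR}_\alpha(Z)=\inf_{t\in\mathbb R}H(t),\qquad
\hat\theta_n:=\inf_{t\in\mathbb R}H_n(t).
$$

The quantity to be controlled is the cost of restricting $t$ to $[q,r]$,

$$
\Delta_n:=\inf_{t\in[q,r]}H_n(t)-\hat\theta_n\ \ge 0 .
$$

Finally, set $V(x):=F(x)(1-F(x))$ and $d(x):=|F(x)-\alpha|$. The following theorem contains Theorem 2 of Trindade et al. (2007), and is proved in Appendix A.

**Theorem 1** (Asymptotics of CVaR). *Suppose that $\mathbb E|Z|<\infty$. Then*

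$$
n^{1/2}\,\mathbb E[\Delta_n]\ \le\ \frac{1}{2(1-\alpha)}\int_{\mathbb R\setminus[q,r]}\frac{V(x)}{\sqrt{V(x)+n\,d(x)^2}}\,dx\ \longrightarrow\ 0, \tag{1}
$$

*and in particular*

$$
\hat\theta_n=\inf_{t\in[q,r]}\frac1n\sum_{i=1}^n h_\alpha(Z_i,t)+o_p(n^{-1/2}). \tag{2}
$$

*Moreover, $\hat\theta_n\to\theta^*$ with probability one (w.p.1), and $\mathbb E[\hat\theta_n]\le\theta^*$ for every $n$.*

*If also $\mathbb E[Z^2]<\infty$, then $n^{1/2}(\hat\theta_n-\theta^*)$ converges in distribution to $\min\{G_q,G_r\}$, where $(G_q,G_r)$ is centered normal with the covariance matrix of $(h_\alpha(Z,q),h_\alpha(Z,r))$. Two cases arise.*

(i) *If $r=q$, then $\hat\theta_n=H_n(q)+o_p(n^{-1/2})$, and the limit is $N(0,\sigma^2)$ with*

$$
\sigma^2=\mathrm{Var}[h_\alpha(Z,q)]=(1-\alpha)^{-2}\,\mathrm{Var}([Z-q]^+).
$$

(ii) *If $r>q$, then the limit is not normal.*

**Remark 2.** Keeping $d(x)$ in (1) is essential. Dropping it leaves $\int V^{1/2}dx$, which does not decrease with $n$ and can be infinite even when $\mathbb E[Z^2]<\infty$. With it, the integrand tends to zero and is dominated by a multiple of $V$.

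**Remark 3.** Since (1) controls the remainder in mean, it also identifies the bias. If $\mathbb E|Z|<\infty$, then

$$
n^{1/2}\big(\mathbb E[\hat\theta_n]-\theta^*\big)\ \longrightarrow\ -(r-q)\sqrt{\frac{\alpha}{2\pi(1-\alpha)}} .
$$

For $r=q$ this is (1). For $r>q$, identity (A.1) below gives, w.p.1,

$$
\inf_{[q,r]}H_n=H_n(q)-\frac{r-q}{1-\alpha}\,[\alpha-\hat F_n(q)]^+ .
$$

The variables $n^{1/2}(\alpha-\hat F_n(q))$ have second moment $\alpha(1-\alpha)$ and converge in distribution to $N(0,\alpha(1-\alpha))$. The means of their positive parts therefore tend to $\sqrt{\alpha(1-\alpha)/(2\pi)}$, and the formula follows from (1). It confirms the order $n^{-1/2}$ that Trindade et al. (2007) anticipated for $r>q$.

## 3. Regression under a CVaR constraint

Let $g(\mathbf x,\boldsymbol\beta):=\beta_0+\beta_1x_1+\dots+\beta_kx_k$, where $\boldsymbol\beta\in\mathbb R^p$ and $p=k+1$, and suppose that

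$$
Y_i=g(\mathbf X_i,\boldsymbol\beta^*)+\varepsilon_i,\qquad i=1,2,\ldots
$$

Write $e_i(\boldsymbol\beta):=Y_i-g(\mathbf X_i,\boldsymbol\beta)$ for the residuals, and drop the index $i$ for a generic observation. The loss $\rho:\mathbb R\to\mathbb R_+$ is convex and vanishes exactly at zero. Its derivative is denoted by $\psi$, with any subgradient chosen at a kink. Define

$$
v_n(\boldsymbol\beta):=\frac1n\sum_{i=1}^n\rho(e_i(\boldsymbol\beta)),\qquad
c_n(\boldsymbol\beta):=\inf_{t\in\mathbb R}\frac1n\sum_{i=1}^n h_\alpha(e_i(\boldsymbol\beta),t),
$$

together with $v(\boldsymbol\beta):=\mathbb E[\rho(e(\boldsymbol\beta))]$ and $c(\boldsymbol\beta):=\inf_t\mathbb E[h_\alpha(e(\boldsymbol\beta),t)]$. For a given $\eta\in\mathbb R$, the sample and population problems are

$$
\min_{\boldsymbol\beta}\ v_n(\boldsymbol\beta)\quad\text{s.t.}\quad c_n(\boldsymbol\beta)\le\eta, \tag{3}
$$

$$
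\min_{\boldsymbol\beta}\ v(\boldsymbol\beta)\quad\text{s.t.}\quad c(\boldsymbol\beta)\le\eta. \tag{4}
$$

The next result is Theorem 4 of Trindade et al. (2007). Its proof is in Appendix B.

**Theorem 4.** *Let the errors be iid with $\mathbb E[\psi(\varepsilon)]=0$, and let the covariate vectors be iid and independent of the errors. Suppose that (4) has a unique optimal solution $\bar{\boldsymbol\beta}$, and that $v$ is finite near $\bar{\boldsymbol\beta}$. Then, w.p.1, every sequence $\hat{\boldsymbol\beta}_n$ of optimal solutions of (3) converges to $\bar{\boldsymbol\beta}$. Furthermore, $\bar{\boldsymbol\beta}=\boldsymbol\beta^*$ if and only if $\mathrm{CVaR}_\alpha(\varepsilon)\le\eta$.*

**Remark 5.** The original statement uses one symbol for $\bar{\boldsymbol\beta}$ and $\boldsymbol\beta^*$. It also leaves the finiteness of $v$ tacit, although its proof differentiates $v$. That proof refers to the general theory in Shapiro (2003) for the convergence. We instead merge objective and constraint into the *improvement function* of nonsmooth optimization (see Sagastizábal and Solodov, 2005), and use a convexity argument in the manner of Pollard (1991).

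## Appendix A. Proof of Theorem 1

The function $t\mapsto(1-\alpha)h_\alpha(z,t)$ is piecewise linear with right derivative $\mathbf 1\{z\le t\}-\alpha$. Integrating and averaging gives

$$
(1-\alpha)\big(H_n(t)-H_n(s)\big)=\int_s^t\big(\hat F_n(x)-\alpha\big)\,dx, \tag{A.1}
$$

and the same identity holds for $H$ and $F$. The sign of $F-\alpha$ shows that $H=\theta^*$ on $[q,r]$. W.p.1 no observation falls in $(q,r)$, so $H_n$ is affine on $[q,r]$ and

$$
\hat\theta_n=\min\{H_n(q),H_n(r)\}-\Delta_n. \tag{A.2}
$$

*The expansion.* Put $D_n(x):=\hat F_n(x)-\alpha$ for $x<q$, and $D_n(x):=\alpha-\hat F_n(x)$ for $x>r$. By (A.1), moving from $q$ to any $t<q$ lowers $(1-\alpha)H_n$ by $\int_t^qD_n$, and moving from $r$ to any $t>r$ lowers it by $\int_r^tD_n$. Hence

$$
(1-\alpha)\Delta_n\le\int_{\mathbb R\setminus[q,r]}[D_n(x)]^+\,dx. \tag{A.3}
$$

At each $x\notin[q,r]$, the variable $D_n(x)$ has mean $-d(x)<0$ and variance $V(x)/n$. Suppressing $x$, the Cauchy–Schwarz inequality gives

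$$
2\,\mathbb E[D_n]^+=\mathbb E|D_n|-d\ \le\ \sqrt{d^2+V/n}-d\ \le\ \frac{V/n}{\sqrt{d^2+V/n}} .
$$

Taking expectations in (A.3) now yields the inequality in (1).

The integrand in (1) tends to zero pointwise. It is at most $V/\min\{\alpha,1-\alpha\}$, because

$$
V(x)+d(x)^2=\mathbb E\big[(\mathbf 1\{Z\le x\}-\alpha)^2\big]\ge\min\{\alpha,1-\alpha\}^2 .
$$

Also $\int V\le\int_{-\infty}^0F+\int_0^\infty(1-F)=\mathbb E|Z|$. Dominated convergence completes the proof of (1), and Markov's inequality gives (2).

*Bias and consistency.* By (1) and (A.2), $\hat\theta_n$ is integrable, and $\mathbb E[\hat\theta_n]\le\mathbb E[H_n(q)]=\theta^*$.

Fix $\delta>0$. By the strong law of large numbers, w.p.1 we have $\hat F_n(q-\delta)<\alpha<\hat F_n(r+\delta)$ for all large $n$. The integrand in (A.3), which is at most one, then vanishes outside $[q-\delta,r+\delta]$, so $(1-\alpha)\Delta_n\le2\delta$. Thus $\Delta_n\to0$ w.p.1. Since $H_n(q)$ and $H_n(r)$ tend to $\theta^*$ w.p.1, so does $\hat\theta_n$.

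*The limit law.* Let $\mathbb E[Z^2]<\infty$. The bivariate central limit theorem for $(H_n(q),H_n(r))$, together with (1) and (A.2), shows that $n^{1/2}(\hat\theta_n-\theta^*)$ converges in distribution to $L:=\min\{G_q,G_r\}$. When $r=q$, this is (i).

For (ii), let $r>q$, and denote the standard deviations of $G_q$ and $G_r$ by $\sigma_q$ and $\sigma_r$. Suppose that $L$ is $N(\mu,s^2)$ with $s\ge0$. For $t\in\{q,r\}$ we have $L\le G_t$, so comparing quantiles gives

$$
\mu+sz\le\sigma_t z\qquad\text{for all }z\in\mathbb R .
$$

Letting $z\to\pm\infty$ forces $\sigma_q=s=\sigma_r$.

On the other hand, put $W:=[Z-r]^+$ and $I:=\mathbf 1\{Z\ge r\}$. Then $\mathbb E[I]=1-\alpha$, $WI=W$, and $[Z-q]^+=W+(r-q)I$ w.p.1. Therefore

$$
(1-\alpha)^2(\sigma_q^2-\sigma_r^2)=(r-q)^2\alpha(1-\alpha)+2(r-q)\,\alpha\,\mathbb E[W]>0 .
$$

This contradiction proves (ii). ∎

## Appendix B. Proof of Theorem 4

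Convexity gives $\rho(t)\ge(|t|-1)\min\{\rho(1),\rho(-1)\}$. Hence $e(\boldsymbol\beta)$ is integrable for $\boldsymbol\beta$ near $\bar{\boldsymbol\beta}$, and so for every $\boldsymbol\beta$, since it is affine in $\boldsymbol\beta$. The functions $c$ and $c_n$ are finite because $h_\alpha(z,t)\ge z$, and convex because $h_\alpha$ is jointly convex.

Define the convex functions

$$
M:=\max\{v-v(\bar{\boldsymbol\beta}),\ c-\eta\},\qquad
M_n:=\max\{v_n-v(\bar{\boldsymbol\beta}),\ c_n-\eta\}.
$$

Then $M(\bar{\boldsymbol\beta})=0$, and uniqueness of the solution says that $M>0$ everywhere else. Near $\bar{\boldsymbol\beta}$, the functions $v$ and $M$ are finite and hence continuous. At each fixed point there, $v_n\to v$ and $c_n\to c$ w.p.1, by the strong law and Theorem 1. We use these limits only at countably many nonrandom points.

*The value at $\hat{\boldsymbol\beta}_n$.* Let $\mathbf u=(1,0,\ldots,0)$, and let $\delta>0$ be small. Since $h_\alpha(z-\delta,t-\delta)=h_\alpha(z,t)-\delta$, we have

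$$
c_n(\bar{\boldsymbol\beta}+\delta\mathbf u)=c_n(\bar{\boldsymbol\beta})-\delta\ \longrightarrow\ c(\bar{\boldsymbol\beta})-\delta<\eta .
$$

So $\bar{\boldsymbol\beta}+\delta\mathbf u$ is eventually feasible for (3), and $\limsup v_n(\hat{\boldsymbol\beta}_n)\le v(\bar{\boldsymbol\beta}+\delta\mathbf u)$. Letting $\delta\downarrow0$ along a sequence, and using $c_n(\hat{\boldsymbol\beta}_n)\le\eta$, we obtain

$$
\limsup_n M_n(\hat{\boldsymbol\beta}_n)\le0,\qquad M_n(\bar{\boldsymbol\beta})\to0. \tag{B.1}
$$

*The values on a sphere.* For small $\delta>0$, let $S$ be the sphere of radius $\delta$ about $\bar{\boldsymbol\beta}$, and let $Q:=\bar{\boldsymbol\beta}+[-2\delta,2\delta]^p$. Put $m:=\min_SM>0$, and let $K$ and $K_n$ be the maxima of $M$ and $M_n$ over the vertices of $Q$. Choose $\lambda\in(0,1)$ with $\lambda K<m$, and a finite set $B\subset S$ that comes within distance $\lambda\delta$ of every point of $S$.

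Given $\boldsymbol\gamma\in S$, take $\mathbf b\in B$ with $\|\mathbf b-\boldsymbol\gamma\|\le\lambda\delta$. Then $\mathbf b=(1-\lambda)\boldsymbol\gamma+\lambda\boldsymbol\xi$, where $\boldsymbol\xi:=\boldsymbol\gamma+(\mathbf b-\boldsymbol\gamma)/\lambda\in Q$. By convexity, $M_n(\mathbf b)\le(1-\lambda)M_n(\boldsymbol\gamma)+\lambda K_n$. Consequently

$$
(1-\lambda)\min_SM_n\ \ge\ \min_BM_n-\lambda K_n\ \longrightarrow\ \min_BM-\lambda K\ \ge\ m-\lambda K>0. \tag{B.2}
$$

On the segment joining $\bar{\boldsymbol\beta}$ to $\hat{\boldsymbol\beta}_n$, the function $M_n$ is at most its larger endpoint value. By (B.1) and (B.2), that segment misses $S$ for all large $n$, so $\|\hat{\boldsymbol\beta}_n-\bar{\boldsymbol\beta}\|<\delta$. Letting $\delta\downarrow0$ along a sequence proves the convergence.

*Identification of the limit.* For every real $w$ we have $\rho(\varepsilon+w)\ge\rho(\varepsilon)+w\psi(\varepsilon)$, and so $\mathbb E[\rho(\varepsilon+w)]\ge\mathbb E[\rho(\varepsilon)]$. Conditioning on $\mathbf X$ and taking $w=g(\mathbf X,\boldsymbol\beta^*-\boldsymbol\beta)$ gives $v(\boldsymbol\beta)\ge v(\boldsymbol\beta^*)$ for all $\boldsymbol\beta$. Thus $\boldsymbol\beta^*$ solves (4) exactly when it is feasible, that is, when $c(\boldsymbol\beta^*)=\mathrm{CVaR}_\alpha(\varepsilon)\le\eta$. By uniqueness, this is equivalent to $\bar{\boldsymbol\beta}=\boldsymbol\beta^*$. ∎
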